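# Many Tasks, Few Examples, and Arbitrary Labels: How Small Can a Task Be in Agnostic Metalearning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic metalearning, a learner sees $n$ labelled examples from each of many classification tasks and must choose a shared representation with excess error at most $\varepsilon$. Known guarantees need $n$ of order $\varepsilon^{-2}$, which is already enough to solve each task once the representation is given. We show that polynomially fewer examples suffice for every VC class of task-specific classifiers. For halfspaces on a $k$-dimensional linear representation, $\tilde O(\varepsilon^{-2k/(k+1)})$ examples are enough. This is optimal for $k=1$, and we prove that the optimal exponent tends to $2$ as $k\to\infty$. The upper bound follows from a general result. For every VC class, we determine up to logarithmic factors the minimax rate for estimating Lipschitz functionals of the errors that the class makes on a random task. The rate is governed by the discrepancy of the class, and it is attained by a product of Fourier statistics computed on independent folds.

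## 1 Introduction

### 1.1 A Motivating Example

**Choosing a feature from many small tasks.** Consider two binary features, one of which is to be kept for a population of classification tasks. Each task will predict its label by the retained feature or by its negation. Feature 1 is perfect on half of the tasks and is pure noise on the rest. Feature 2 is moderately good on all of them. With $n$ examples per task, the following can happen.

| | average best error | average best training error |
|---|---|---|
| Feature 1 | $1/4$ | at most $1/4-0.17/\sqrt n$ |
| Feature 2 | $1/4-0.1/\sqrt n$ | $1/4-(0.1+o(1))/\sqrt n$ |

Empirical risk minimization prefers the worse feature, because it overfits the noisy tasks. Collecting more tasks does not remove this bias.

**More tasks versus larger tasks.** Aliakbarpour et al. (2024) showed that, in the realizable case, many tasks can make up for very small ones. For halfspaces on a $k$-dimensional linear representation, $k+2$ examples per task suffice. With arbitrary labels, their guarantee needs about $k/\varepsilon^2$ examples per task. This leaves a basic question open: can a representation be learned agnostically from tasks that are much too small to be learned themselves?

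We show that it can. Up to logarithmic factors, the following task sizes suffice when the dimension is fixed and there are enough tasks.

| task-specific classifiers | previous bound | this paper |
|---|---|---|
| thresholds, axis-parallel boxes | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| halfspaces in $\mathbb R^k$ | $\varepsilon^{-2}$ | $\varepsilon^{-2k/(k+1)}$ |
| any class of VC dimension $v$ | $\varepsilon^{-2}$ | $\varepsilon^{-2v/(v+1)}$ |

These are the sizes that discrepancy theory gives for hand-picked $\varepsilon$-approximations of a known distribution. Our learner sees only random examples, and its output is a representation from the given class.

**Optimality and limitations.** For the problem of learning the distribution of errors across tasks, our upper and lower bounds match for every VC class and every number of tasks $T\ge n^2$. For the narrower problem of choosing a linear representation for halfspaces, they match at $k=1$, and their exponents agree in the limit $k\to\infty$. We do not determine the exact exponent of that problem for fixed $k\ge2$.

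A polynomial saving in $n$ costs $\exp(\varepsilon^{-\Omega(1)})$ tasks, and we prove that this cost is unavoidable. We make no claim of computational efficiency.

### 1.2 Related work

**Metalearning.** The model goes back to Baxter (2000). The general bounds of Baxter (2000) and Maurer et al. (2016), and the agnostic bounds of Aliakbarpour et al. (2024), use the best training error as a proxy for the best error. They therefore contain a term of order $n^{-1/2}$. Very small tasks are known to suffice in well-specified models (Duchi et al., 2022; Niu et al., 2024), and Cai et al. (2026) give sharp rates for such models. We assume no model for the labels or the covariates.

**Learning a population of distributions.** Yang et al. (2013) identify a prior over noiseless target concepts from $v$ examples per task when the covariate distribution is fixed. For $T$ coins with $n$ tosses each, the law of the biases can be learned to accuracy $1/n$ when $T$ is exponentially large (Tian et al., 2017). For a wide range of smaller $T$, the rate is $(n\log T)^{-1/2}$ (Vinayak et al., 2019). Coins correspond to a class with a single classifier. To our knowledge, no analogue was known for general VC classes.

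**Techniques that we borrow.** Multiplying estimates from independent folds removes the measurement-error bias of a quadratic form. We use this device as Schur et al. (2026) do for instrumental variables with many small environments; see also Duchi et al. (2022). We apply it to the square root of a Gaussian density. Encoding a mean in the phase of such a function is the idea behind quantum gradient and mean estimation (Jordan, 2005; Cornelissen et al., 2022). Our Lemma 4.1 is a classical counterpart, in the spirit of the polynomial method (Beals et al., 2001), and is built on the Poisson estimator (see Beskos et al., 2006).

Adding Gaussian noise in a factorization of a query class is standard in differential privacy (Nikolov et al., 2013). Our lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011) and a theorem of Sherstov (2022) on approximate degree.

## 2 Tasks With Arbitrary Labels

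### 2.1 Setting and main assumptions

Let $\mathcal F$ be a class of functions $\mathcal X\to\{\pm1\}$ with VC dimension at most $v\ge1$, under the usual measurability conventions. A *task* is a distribution $P$ on $\mathcal X\times\{\pm1\}$, and we write $Pg$ for the mean of $g$. The *profile* of a task is the function
$$\rho_P(f):=P[yf(x)]=1-2P(f(x)\ne y),\qquad f\in\mathcal F .$$
A *criterion* is a map $\Phi:\ell_\infty(\mathcal F)\to[-1,1]$ that is 1-Lipschitz in the supremum norm. The main example is $\Phi_{\max}(\rho)=\sup_f\rho(f)$, clipped to $[-1,1]$.

An *environment* $Q$ is a distribution over tasks. We draw $T\ge2$ independent tasks from $Q$ and observe $n\ge3$ i.i.d. examples from each. Throughout,
$$M:=\min\{n,\lceil\log T\rceil\}.$$

In metalearning, the covariates first pass through a representation $h\in\mathcal H$ with values in $\mathcal X$. Its error is
$$\operatorname{err}(h):=\mathbb E_{P\sim Q}\inf_{f\in\mathcal F}P\big(f(h(x))\ne y\big)=\tfrac12-\tfrac12\mathbb E_Q\Phi_{\max}(\rho_{hP}),$$
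where $hP$ is the law of $(h(x),y)$. The *excess error* of $\hat h\in\mathcal H$ is $\operatorname{err}(\hat h)-\inf_h\operatorname{err}(h)$. In the *linear model*, $\mathcal H$ consists of all linear maps $\mathbb R^d\to\mathbb R^k$. The class $\mathcal F$ consists of the halfspaces $\operatorname{sign}(w_0+\langle w,\cdot\rangle)$, with $\operatorname{sign}(0)=1$.

We write $a\lesssim b$ if $a\le C(v\log n)^Cb$ for an absolute constant $C$.

### 2.2 Discrepancy as a measure of complexity

Define
$$\gamma(m):=\sup\Big\|\big(\sqrt{\lambda_ip_j}\,f_i(x_j)\big)_{i,j}\Big\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. The supremum is over finite lists $f_i\in\mathcal F$, points $x_1,\dots,x_m$, and probability vectors $\lambda,p$. The function $\gamma$ is nondecreasing, and $1\le\gamma(m)\le\sqrt m$.

By duality, $\gamma(m)$ is the largest factorization norm $\gamma_2$ of the restriction of $\mathcal F$ to $m$ points. For a matrix with $r$ rows, $\gamma_2$ and hereditary discrepancy agree within a factor $O(\log 2r)$ (Matoušek et al., 2020). Classical discrepancy bounds (see Matoušek, 1999) therefore give the following, up to powers of $\log m$ and dimension-dependent constants:

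- $\gamma(m)\le m^{1/2-1/(2v)}$ for every class of VC dimension $v$;
- $\gamma(m)= m^{1/2-1/(2k)}$ for halfspaces in $\mathbb R^k$;
- $\gamma(m)=1$ for axis-parallel boxes.

## 3 Identifiability

We first ask what tasks of size $n$ reveal when their number is unlimited. Proofs are given in Appendix A.

### 3.1 The Distribution of the Profile

Let $\operatorname{id}(n)$ be the supremum of $|\mathbb E_Q\Phi(\rho_P)-\mathbb E_{Q'}\Phi(\rho_P)|$. It is taken over all criteria $\Phi$ and all environments $Q,Q'$ under which the $n$ examples of a task have the same law. Thus $\operatorname{id}(n)$ measures, in the dual form of the Wasserstein distance, how far the law of the profile remains undetermined.

**Theorem 3.1 (Identifiability of the profile).** *For every $\mathcal F$,*
$$\frac{\gamma(n)}{120\,n(1+\log n)}\le\operatorname{id}(n)\lesssim\frac{\gamma(n)}{n}.$$

Uniform convergence gives only $\operatorname{id}(n)=O(\sqrt{v/n})$. By Section 2.2, that bound is loose by a power of $n$ for every fixed VC class.

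### 3.2 The Best Representation

Let $n_k(\varepsilon)$ be the least $n$ with the following property. For every $d$, there are a number of tasks and a learner in the linear model whose expected excess error is at most $\varepsilon$ in every environment.

**Theorem 3.2 (Task size in agnostic metalearning).** *Let $\varepsilon\le1/2$.*

*(i) For every $k\ge1$,*
$$c\,\varepsilon^{-1}\le n_k(\varepsilon)\le C_k\,\varepsilon^{-2k/(k+1)}\log^{C_k}(2/\varepsilon).$$

*(ii) For every $\delta>0$ there are $k_0$ and $c_\delta>0$ such that $n_k(\varepsilon)\ge c_\delta\,\varepsilon^{-2+\delta}$ for all $k\ge k_0$.*

The exponent is therefore below $2$ in each dimension, but no exponent below $2$ works in all dimensions.

## 4 Estimation

### 4.1 Functions of a Mean

**The plug-in estimator is biased.** Let $\varphi$ map examples to the unit ball of $\mathbb R^D$, let $\mu=P\varphi$, and let $G:\mathbb R^D\to[-1,1]$ be measurable. Evaluating $G$ at the mean of $N$ examples blurs it at scale $N^{-1/2}$. We construct a statistic that blurs $G$ at a scale close to $1/N$, whatever the dimension $D$. Its variance is large, but variance averages out over tasks.

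**Removing the bias with a cross moment.** Fix $1\le m\le N$ and set
$$L:=\frac{\sqrt{Nm}}{10},\qquad\sigma:=\frac{\sqrt{2\log N}}{L}.$$
Let $\omega$ be the density of $\mathcal N(0,I/(4\sigma^2))$. By Plancherel's theorem,
$$(Ua)(t):=(2\pi)^{-D/2}\int e^{-i\langle\theta,t\rangle}a(\theta)\sqrt{\omega(\theta)}\,d\theta$$
defines an isometry from $L^2(\omega)$ to $L^2(\mathbb R^D)$. For $e_\mu(\theta):=e^{i\langle\theta,\mu\rangle}$, the function $|Ue_\mu|^2$ is the density of $\mathcal N(\mu,\sigma^2I)$. With $\xi$ standard Gaussian, it follows that
$$\mathbb E\,G(\mu+\sigma\xi)=\mathcal B(e_\mu,e_\mu),\qquad\mathcal B(a,a'):=\operatorname{Re}\int G\cdot Ua\cdot\overline{Ua'}.\tag{4.1}$$
The smoothed function is thus a quadratic form in $e_\mu$, and $|\mathcal B(a,a')|\le\|a\|\|a'\|$.

Let $g_\theta(z)$ be $\langle\theta,\varphi(z)\rangle$ clipped to $[-L,L]$. Given a fold of examples $z_1,\dots,z_N$, draw $K\sim\operatorname{Poisson}(N/10)$ and put
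$$W(\theta):=\mathbf 1\{K\le N\}\prod_{j\le K}\Big(1+\frac{10\,i\,g_\theta(z_j)}{N}\Big).$$
Compute $W'$ in the same way from an independent fold and an independent Poisson variable.

**Lemma 4.1.** *Let $N\ge3$ and $Z:=\mathcal B(W,W')$. Then $|Z|\le e^m$ and, for every $P$,*
$$|\mathbb EZ-\mathbb E\,G(\mu+\sigma\xi)|\le 9/N.$$

The use of two folds matters. The noise in $W$ can be exponentially large, and it would enter the mean of $\mathcal B(W,W)$. It does not enter the mean of $\mathcal B(W,W')$.

### 4.2 Functions of the Profile

To apply Lemma 4.1, we write each classifier as a short linear function of a bounded feature map, plus a residual with small variance. The covariate distribution is unknown, so this decomposition must be learned within the task.

**Lemma 4.2.** *Let $\mathcal F_0$ be a list of at most $S:=(2n+1)^v$ members of $\mathcal F$, and let $1\le m\le n$. Put $J:=\lceil\log n\rceil$ and $R:=\lceil\log_2(nS)\rceil$. From $R(J+1)m$ unlabelled examples, one can construct a map $\varphi$ into a Euclidean unit ball and vectors $u_f$ with $\|u_f\|\lesssim\gamma(m)$. With probability at least $1-2/n$, the residuals $r_f:=f-\langle u_f,\varphi\rangle$ satisfy*
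$$\max_{f\in\mathcal F_0}Pr_f^2\lesssim\gamma(m)^2/m .$$

We treat the linear part with Lemma 4.1 and estimate the residual part by a sample mean.

**Proposition 4.3 (A statistic with small bias).** *For every criterion $\Phi$ and every integer $1\le m\le n$, there is a function $Z$ of $n$ examples such that $|Z|\le e^m$ and, for every task $P$,*
$$|\mathbb EZ-\Phi(\rho_P)|\lesssim\frac{\gamma(m)}{\sqrt{nm}}.$$

### 4.3 Rates With Finitely Many Tasks

Define the minimax risk
$$\mathcal R(n,T):=\sup_\Phi\,\inf_{\hat\Phi}\,\sup_Q\ \mathbb E\big|\hat\Phi-\mathbb E_Q\Phi(\rho_P)\big|.$$

**Theorem 4.4 (Minimax rate).** *For every $\mathcal F$ and all $T\ge n^2$,*
$$\frac{c}{1+\log M}\cdot\frac{\gamma(M)}{\sqrt{nM}}\le\mathcal R(n,T)\lesssim\frac{\gamma(M)}{\sqrt{nM}},$$
*where $c>0$ is an absolute constant.*

For metalearning, we compute $Z$ with $\Phi=\Phi_{\max}$ on the examples $(h(x),y)$ of each task. We let $\hat h$ maximize its average over the tasks.

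**Theorem 4.5 (Upper bounds for metalearning).** *Let $1\le m\le n$.*

*(i) For every $\mathcal F$ and every finite $\mathcal H$, the expected excess error of $\hat h$ is*
$$\lesssim\frac{\gamma(m)}{\sqrt{nm}}+e^m\sqrt{\frac{\log(2|\mathcal H|)}{T}}.$$

*(ii) In the linear model, it is at most*
$$C_k\frac{\log^{C_k}n}{\sqrt n\;m^{1/(2k)}}+C_k\,e^m\sqrt{\frac{d\log(nT)}{T}}.$$

**Theorem 4.6 (Lower bounds for metalearning).** *For every $\delta>0$ there are $k_0$ and $c_\delta>0$ with the following property. If $k\ge k_0$ and $d\ge2k$, then every learner in the linear model has, in some environment, expected excess error at least*
$$c_\delta\,n^{-1/2}M^{-\delta}.$$
*For $\delta=1/2$ one can take $k_0=1$.*

For $k=1$, $d\ge 2$ and $T\ge(dn)^8$, take $m=\min\{n,\lfloor\frac14\log T\rfloor\}$. The two theorems then show that the optimal excess error is $(nM)^{-1/2}$, up to powers of $\log n$. For every $k$, Theorem 4.6 forces $n\log T\ge c\,\varepsilon^{-2}$, which is the cost in tasks mentioned in Section 1.1.

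## A Proofs

### A.1 Proof of Lemma 4.1

Each factor of $W$ has squared modulus at most $1+m/N\le2$. Hence $|W|^2\le e^m$ pointwise, and $|Z|\le e^m$.

Without the indicator, the Poisson generating function shows that the product has mean $\exp(iPg_\theta)$. The indicator changes this mean by at most
$$\mathbb E\big[2^{K/2}\mathbf 1\{K>N\}\big]\le2^{-N/2}\,\mathbb E\,2^K=2^{-N/2}e^{N/10}\le e^{-N/5}\le2/N.$$

For fixed $z$ and $\theta\sim\omega$, the variable $\langle\theta,\varphi(z)\rangle$ is a centred Gaussian with standard deviation at most $s:=L/\sqrt{8\log N}\le N$. By Jensen's inequality,
$$\|e^{iPg_\theta}-e_\mu\|_{L^2(\omega)}^2\le\mathbb E(s|\xi_1|-L)_+^2\le s^2e^{-L^2/(2s^2)}=s^2N^{-4}\le N^{-2}.$$
Therefore $\|\mathbb EW-e_\mu\|\le3/N\le1$. By independence, $\mathbb EZ=\mathcal B(\mathbb EW,\mathbb EW)$. Since $\|e_\mu\|=1$, this differs from (4.1) by at most $(3/N)(2+3/N)\le9/N$. ∎

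### A.2 Proof of Lemma 4.2

We start with a regularized version of the skeleton approximation (Goreinov et al., 1997). Let $\lambda$ and $\nu$ be distributions on $\mathcal F$ and $\mathcal X$. Fix $0\le l<m$ and $\eta\ge1$, and write $\gamma=\gamma(m)$. Draw $f_1,\dots,f_l\sim\lambda$ and $x_1,\dots,x_l\sim\nu$ independently, and set
$$A:=(f_i(x_j))_{ij},\qquad a_f:=(f(x_j))_j,\qquad b_x:=(f_i(x))_i,$$
$$B:=A^\top A+\eta^2I,\qquad B':=AA^\top+\eta^2I.$$
Call $f$ *good* if $a_f^\top B^{-1/2}a_f\le\eta$, and call $x$ *good* if $b_x^\top B'^{-1/2}b_x\le\eta$. Put
$$u_f:=B^{-1/4}a_f,\qquad\varphi_x:=A^\top B'^{-3/4}b_x.$$
For good $f$ and $x$, both vectors have squared norm at most $\eta$.

**Lemma A.1.** *Let $f\sim\lambda$ and $x\sim\nu$ be fresh independent draws. Each is bad with probability at most $2\gamma/\eta$, and*
$$\mathbb E\big[(f(x)-\langle u_f,\varphi_x\rangle)^2\,\mathbf 1\{f,x\text{ good}\}\big]\le\frac{32\,\eta\gamma}{l+1}.$$

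*Proof.* Let $\tilde A$ be $A$ with the row $f$ and the column $x$ appended. Its rows are exchangeable, and so are its columns. By the definition of $\gamma$, we have $\|\tilde A\|_*\le(l+1)\gamma$.

Let $A_+$ be $A$ with only the row appended. Put $B_+:=B+a_fa_f^\top$ and $q:=a_f^\top B_+^{-1/2}a_f$. Exchangeability gives
$$\mathbb Eq=\frac{\mathbb E\operatorname{tr}(A_+^\top A_+B_+^{-1/2})}{l+1}\le\frac{\mathbb E\|A_+\|_*}{l+1}\le\gamma.$$
If $q\le\eta/2$, then $a_f^\top B_+^{-1}a_f\le q/\eta\le1/2$, so $B\succeq B_+/2$. The square root is operator monotone, so $a_f^\top B^{-1/2}a_f\le\sqrt2\,q\le\eta$. Markov's inequality now gives the claim for $f$. The claim for $x$ is symmetric.

For the last claim, consider
$$H:=\begin{pmatrix}\eta I&\tilde A\\-\tilde A^\top&\eta I\end{pmatrix}.$$
Its Schur complement on the two indices $f,x$ is
$$\begin{pmatrix}\eta(1+a_f^\top B^{-1}a_f)&r\\-r&\eta(1+b_x^\top B'^{-1}b_x)\end{pmatrix},$$
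where $r:=f(x)-a_f^\top A^\top B'^{-1}b_x=f(x)-\langle u_f,\varphi_x\rangle$. If $f$ and $x$ are good, the diagonal entries are at most $2\eta$ and $|r|\le2\eta$. The determinant is then at most $8\eta^2$, so $|r|\le8\eta^2|(H^{-1})_{fx}|$.

The upper right block of $H^{-1}$ is $-\tilde A(\tilde A^\top\tilde A+\eta^2I)^{-1}$. In terms of the singular values $s_j$ of $\tilde A$, its squared Frobenius norm is
$$\sum_j\frac{s_j^2}{(s_j^2+\eta^2)^2}\le\frac{\|\tilde A\|_*}{2\eta^3}\le\frac{(l+1)\gamma}{2\eta^3}.$$
Its $(l+1)^2$ entries are identically distributed, so $\mathbb E(H^{-1})_{fx}^2\le\gamma/(2(l+1)\eta^3)$. Multiplying by $64\eta^4$ proves the claim. ∎

We now set $\eta:=16J\gamma$ and run $R$ rounds. Initially every member of $\mathcal F_0$ is active.

*One round.* Let $\lambda$ be uniform on the active list, and let $\mathcal X_1:=\mathcal X$. At stage $j=1,\dots,J$, take $m-1$ fresh points and keep the $l_j$ points that lie in $\mathcal X_j$. Apply the construction above to them, with $\nu=P(\cdot\mid\mathcal X_j)$. Let $\mathcal X_{j+1}$ be the set of bad points in $\mathcal X_j$.

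Concatenate the vectors of the $J$ stages. Set the $j$th block of $u_f$ to zero if $f$ is bad at stage $j$. Set the $j$th block of $\varphi(x)$ to zero unless $x\in\mathcal X_j\setminus\mathcal X_{j+1}$. Then, everywhere,
$$\|u_f\|^2\le J\eta,\qquad\|\varphi\|^2\le\eta,\qquad|r_f|\le2\eta.$$

Let $f\sim\lambda$, and let $E$ be the event that $f$ is good at every stage. By Lemma A.1, $\Pr(E)\ge7/8$ and $\mathbb EP(\mathcal X_{J+1})\le8^{-J}\le1/m$. Given the past, $l_j$ is binomial with parameters $m-1$ and $P(\mathcal X_j)$, so $\mathbb E[P(\mathcal X_j)/(l_j+1)]\le1/m$. Hence
$$\mathbb E[\mathbf 1_EPr_f^2]\le\frac{32J\eta\gamma}{m}+\frac1m\le\frac{3\eta^2}{m}.$$

*Validation.* Let $V:=24\eta^2\log(nRS)/m$. At the end of the round, retire each active $f$ for which the mean of $r_f^2$ over $m$ fresh points is at most $V$. By Markov's inequality, the expected fraction that stays active is at most $1/8+1/8$. After $R$ rounds, some classifier is still active with probability at most $4^{-R}S\le1/n$.

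If $Pr_f^2>2V$, the multiplicative Chernoff bound shows that $f$ retires with probability at most $\exp(-mV/(16\eta^2))\le1/(nRS)$. By a union bound, with probability at least $1-2/n$ every $f$ retires in a round in which $Pr_f^2\le2V$.

Finally, concatenate the feature maps of all rounds. Place $u_f$ in the block of the round in which $f$ retired, and set $u_f=0$ if it never did. Divide $\varphi$ by $\sqrt{R\eta}$ and multiply $u_f$ by the same number. Then $\|\varphi\|\le1$ and $\|u_f\|\le\eta\sqrt{RJ}\lesssim\gamma(m)$. ∎

### A.3 Proof of Proposition 4.3

If $m<10R(J+1)$, let $Z$ be $\Phi$ of the empirical profile. Its bias is $O(\sqrt{v/n})$, which suffices because $m\lesssim1$.

Otherwise, let $m':=\lfloor m/(5R(J+1))\rfloor$, so that $m'\le m\lesssim m'$. Split the task into five folds of size $N:=\lfloor n/5\rfloor\ge R(J+1)m'$.

*Fold 1.* Choose a list $\mathcal F_0\subseteq\mathcal F$ of size at most $S$ that realizes every labelling of this fold by $\mathcal F$. Sauer's lemma makes this possible. Let $\pi f\in\mathcal F_0$ agree with $f$ on the fold. The $\varepsilon$-net theorem, applied to symmetric differences, gives
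$$\mathbb E\sup_f|\rho_P(f)-\rho_P(\pi f)|\lesssim1/n.\tag{A.1}$$

*Fold 2.* Apply Lemma 4.2 to $\mathcal F_0$ with parameter $m'$.

*Fold 3.* Let $\hat r_f$ be the sample mean of $yr_f(x)$. We always have $|r_f|\lesssim\gamma(m')$, so the failure event of Lemma 4.2 contributes $\lesssim\gamma(m')/n$ to the expected error. On its complement, we use Bernstein's inequality and a union bound. Together these give
$$\mathbb E\max_{f\in\mathcal F_0}|\hat r_f-P[yr_f]|\lesssim\frac{\gamma(m')}{\sqrt{nm'}}+\frac{\gamma(m')}{n}.\tag{A.2}$$

*Folds 4 and 5.* Apply Lemma 4.1 with parameter $m'$, the feature map $y\varphi(x)$, and
$$G(t):=\Phi\big(f\mapsto\langle u_{\pi f},t\rangle+\hat r_{\pi f}\big).$$
Since $\sigma\lesssim(nm')^{-1/2}$, the Gaussian maximal inequality gives
$$\mathbb E\max_{f\in\mathcal F_0}\sigma|\langle u_f,\xi\rangle|\lesssim\frac{\gamma(m')}{\sqrt{nm'}}.\tag{A.3}$$

For $f\in\mathcal F_0$ we have $\rho_P(f)=\langle u_f,\mu\rangle+P[yr_f]$, where $\mu=P[y\varphi]$. As $\Phi$ is 1-Lipschitz, $\mathbb E|G(\mu+\sigma\xi)-\Phi(\rho_P)|$ is at most the sum of (A.1)–(A.3). Lemma 4.1 adds $9/N$. Every term is $\lesssim\gamma(m)/\sqrt{nm}$. Averaging $Z$ over its internal randomness preserves its mean and the bound $|Z|\le e^m$. ∎

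### A.4 Proofs of Theorems 3.1 and 4.4

*Upper bounds.* The mean of $Z$ depends only on the law of the $n$ examples. Proposition 4.3 with $m=n$ therefore gives the upper bound of Theorem 3.1.

For Theorem 4.4, average $Z$ over the tasks. If $T\ge n^4$, take $m=\min\{n,\lfloor\frac14\log T\rfloor\}$. Otherwise take $m=1$. In both cases $m\le M\lesssim m$. The standard deviation of the average is at most $e^m/\sqrt T\le e/n\le e\gamma(M)/\sqrt{nM}$.

*Lower bounds.* Let $\nu$ be a distribution on $\mathcal X$, and put $a:=\frac12\sqrt{M/n}$. For $\beta\in L^2(\nu)$ with $\|\beta\|\le a$, let $P_\beta$ have density
$$p_\beta(x,y):=1+y\beta(x)+\beta(x)^2-\|\beta\|^2$$
with respect to $\nu\otimes\operatorname{Unif}\{\pm1\}$. This function is at least $1/2$ and integrates to one. The profile of $P_\beta$ is $f\mapsto\langle\beta,f\rangle$.

**Lemma A.2.** *Let $\pi_0,\pi_1$ be finitely supported laws of such $\beta$ whose moments agree up to degree $10M$. Then the two laws of the data from $T$ tasks are within total variation distance $1/20$.*

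*Proof.* Expand $p_\beta^{\otimes n}=\sum_{l\le2n}A_l(\beta)$ into homogeneous polynomials in $\beta$. If $M=n$, all terms have equal means and the two laws coincide.

Otherwise $T\le e^M$. For complex $t$ with $|t|=2$,
$$\big\|1+ty\beta+t^2(\beta^2-\|\beta\|^2)\big\|_{L^1}\le\sqrt{1+4a^2}+8a^2\le e^{10a^2}.$$
Cauchy's estimate gives $\|A_l(\beta)\|_{L^1}\le2^{-l}e^{10na^2}=2^{-l}e^{2.5M}$. The distance for one task is thus at most $\sum_{l>10M}2^{-l}e^{2.5M}\le e^{-4M}$. For $T$ tasks it is at most $e^{-3M}\le1/20$. ∎

Choose $\lambda$, and $\nu$ supported on at most $M$ points, for which the nuclear norm in Section 2.2 is at least $\gamma(M)/2$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the map $\beta\mapsto\langle\beta,\cdot\rangle$ from $L^2(\nu)$ to $L^2(\lambda)$. Their sum is that nuclear norm, so some $j\le M$ satisfies
$$js_j\ge\frac{\gamma(M)}{2(1+\log M)}.$$

Consider the ball of radius $a$ in the span of the top $j$ right singular vectors. It contains at least $(30M/j)^j$ points at mutual distance at least $t:=aj/(30M)$. The polynomials of degree at most $10M$ in $j$ variables form a space of dimension
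$$\binom{10M+j}{j}\le(11eM/j)^j<(30M/j)^j.$$
Hence some nonzero signed measure on these points annihilates all such polynomials. Its normalized positive and negative parts $\pi_0,\pi_1$ have disjoint supports and satisfy the hypothesis of Lemma A.2.

Profiles from the two supports differ in $L^2(\lambda)$, and so in the supremum norm, by at least
$$\Delta:=s_jt\ge\frac{\gamma(M)}{120(1+\log M)\sqrt{nM}}.$$
Let $\Phi$ be the distance to the set of profiles in the support of $\pi_0$, truncated at $1$. Its means under the two priors differ by at least $\Delta$. Taking $M=n$ proves the lower bound of Theorem 3.1. Le Cam's two-point bound proves that of Theorem 4.4. ∎

### A.5 Proof of Theorem 4.5

Let $\bar Z_h$ be the average over tasks. The excess error is at most the bias bound of Proposition 4.3 plus $\sup_h|\bar Z_h-\mathbb E\bar Z_h|$. Part (i) follows from Hoeffding's maximal inequality.

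For (ii), the bias is bounded using Section 2.2. To bound the supremum, we specify $\mathcal F_0$. Take a nonempty set of at most $k+1$ examples in fold 1 and a sign vector $s$ on this set. Let $X$ be the matrix with rows $(1,h(x_i))$ for these examples. Put into $\mathcal F_0$ the halfspace with parameter
$$X^\top\operatorname{adj}(XX^\top)s.$$
This list has size at most $(2n+1)^{k+1}$, and its index set does not depend on $h$.

The list realizes every halfspace labelling of fold 1. Indeed, such a labelling is strictly separable, and its minimum-norm separator with margin one lies in the span of the active points. Choosing a basis among those points gives $X^\top(XX^\top)^{-1}s$, a positive multiple of a listed parameter.

In the definition of $G$, take the maximum over all of $\mathcal F_0$. The bounds (A.1)–(A.3) still control the bias. In the plug-in case of Appendix A.3, build the list from the whole task.

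Given the labels, $Z$ now depends on $h$ only through the table $(f(h(x_j)))_{f\in\mathcal F_0,\,j\le n}$. Each entry is the sign of a polynomial of degree at most $2k+2$ in the $dk$ entries of $h$. Any $p$ polynomials of degree at most $r$ in $D$ variables have at most $(Cpr)^D$ sign patterns (Warren, 1968). As $h$ varies, the vector of the $T$ statistics therefore takes at most $\exp(C_kd\log(nT))$ values. Symmetrization and Massart's finite-class lemma give
$$\mathbb E\sup_h|\bar Z_h-\mathbb E\bar Z_h|\le C_ke^m\sqrt{d\log(nT)/T}.\qquad∎$$

### A.6 Proofs of Theorems 4.6 and 3.2

We first show that the best correlation of a halfspace can encode the value of a constraint satisfaction problem.

**Lemma A.3.** *Let $s\le k$ be odd and let $q\ge1$. Let $S_1,\dots,S_B$ be ordered $s$-tuples of distinct coordinates of $\mathbb R^k$. There are a distribution $\nu$ on $\mathbb R^k$ and a linear map $\tau\mapsto\beta_\tau\in L^2(\nu)$, defined on lists of tables $\tau_e:[q]^s\to[-1,1]$, such that*
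$$\|\beta_\tau\|\le C_sq^{(s+1)/2},\qquad\langle\beta_\tau,1\rangle=0.$$
*For nonnegative tables,*
$$\sup_{f}\langle\beta_\tau,f\rangle=\max_{c\in[q]^k}\frac1B\sum_{e=1}^B\tau_e(c_{S_e}),$$
*where $f$ ranges over halfspaces. For $s=q=B=1$ and $\tau\in[-1,1]$, the supremum is $|\tau|$. In both cases it is attained by a halfspace with $\nu$-null boundary.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Define
$$g_e(t):=\sum_{c\in[q]^s}\tau_e(c)\prod_{i\le s}\chi(qt_i-c_i).$$
On the sphere $\mathbb S^s$, set $\Gamma_e(w_0,w):=\operatorname{sign}(w_0)g_e(w/w_0)$, with value $0$ when $w_0=0$. This function is odd and smooth. Its derivatives of order up to $(s+1)/2$ are $O_s(q^{(s+1)/2})$.

Consider the transform $\psi\mapsto\int\operatorname{sign}\langle\cdot,u\rangle\psi(u)\,du$, with $du$ the uniform distribution on $\mathbb S^s$. It multiplies spherical harmonics of odd degree $l$ by a number of modulus at least $c_sl^{-(s+1)/2}$ (Rubin, 1999). Hence $\Gamma_e$ is the transform of an odd function $\psi_e$ that is linear in $\tau_e$ and satisfies $\|\psi_e\|_2\le C_sq^{(s+1)/2}$.

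The integrand is even, so we may average over the hemisphere $u_0>0$ instead. We identify this hemisphere with $\mathbb R^s$ by dividing by $u_0$.

To draw $z\sim\nu$, choose $e$ uniformly, draw $z_{S_e}$ from the hemisphere, and set the other coordinates to zero. Let $\beta_\tau(z):=\mathbb E[\psi_e(z_{S_e})\mid z]$. For a halfspace $f$ with $w_0\ne0$,
$$\langle\beta_\tau,f\rangle=\frac{\operatorname{sign}(w_0)}B\sum_eg_e(w_{S_e}/w_0).$$
Since $g_e(0)=0$, a classifier that is constant on the $e$th coordinate subspace receives no contribution from it. This gives $\langle\beta_\tau,1\rangle=0$, and it shows that the inner product vanishes whenever $w_0=0$.

Each coordinate of $w/w_0$ lies in the support of at most one bump. The formulas for the supremum follow, and it is attained at $w/w_0=c/q$. A hyperplane that misses the origin is $\nu$-null. ∎

Next we turn a gap in the best correlation into a lower bound for choosing a representation.

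**Lemma A.4.** *Let $\pi_0,\pi_1$ be finitely supported laws of tasks on $\mathbb R^k$. Suppose that each task has balanced labels and an optimal halfspace with null boundary. Suppose also that the two laws of the data from $T$ tasks are within total variation distance $1/20$. Put $A_i:=\mathbb E_{\pi_i}\Phi_{\max}(\rho_P)$, and assume $\Delta:=A_1-A_0>0$. Then, for $d\ge2k$, every learner has expected excess error at least $\Delta/200$ in some environment.*

*Proof.* Padding with zeros, we may take $d=2k$. Write $\mathbb R^{2k}=V_1\oplus V_2$ for the two coordinate blocks. A representation matters only through its row space $V$, which we may enlarge to dimension $k$. The *score* of $V$ is the mean over tasks of the best correlation of a halfspace with normal in $V$.

*Hard tasks.* Given tasks $P,P'$, draw $(x,y)\sim P$ and $(x',y')\sim P'$ independently. If $y=y'$, output $((x,x'),y)$. Otherwise output the origin with a uniform label. Labels are balanced, so the best correlations on $V_1$ and $V_2$ are $\frac12\Phi_{\max}(\rho_P)$ and $\frac12\Phi_{\max}(\rho_{P'})$.

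Add a small amount of independent Gaussian noise to the covariates. This replaces each halfspace by a mixture of halfspaces, so it cannot increase these two values. By the null-boundary assumption, it decreases them by an arbitrarily small amount. The covariates now have a density, so the best correlation is continuous in $V$.

*Anchor tasks.* In each $V_i$, choose $2k$ unit vectors of which any $k$ are linearly independent. For each of these $4k$ vectors $u$, define a task with a uniform label $y$ and $x=\zeta yu+\xi$. Here $\zeta>0$ is small and $\xi$ is standard Gaussian on $u^\perp$. The best correlation on $V$ is $1$ if $u\in V$, and it is always at most $\zeta/\operatorname{dist}(u,V)$.

A subspace $V\notin\{V_1,V_2\}$ contains at most $k$ anchors. Outside any fixed neighbourhoods of $V_1$ and $V_2$, compactness therefore bounds the mean anchor correlation by $1/4+O(\zeta)$. In small neighbourhoods of $V_1$ and $V_2$ it is at most $1/2+O(\zeta)$. At $V_1$ and $V_2$ it is at least $1/2$.

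*Two environments.* Let $Q_1$ produce a uniformly chosen anchor task with probability $0.9$. Otherwise it produces a hard task with $(P,P')\sim\pi_1\otimes\pi_0$. Define $Q_2$ in the same way with $\pi_0\otimes\pi_1$. By data processing, their data laws are within distance $1/10$.

Choose the noise level, then the neighbourhoods, and then $\zeta$ sufficiently small. Up to arbitrarily small errors, the scores under $Q_1$ are:

- at least $0.45+0.05A_1$ at $V_1$;
- at most $0.45+0.05A_0$ near $V_2$;
- at most $0.325$ outside both neighbourhoods.

Thus every $V$ outside the neighbourhood of $V_1$ loses at least $\Delta/25$ in score, and so $\Delta/50$ in error. The symmetric statement holds under $Q_2$. The two neighbourhoods are disjoint, so in one of the environments the learner incurs this loss with probability at least $0.45$. ∎

We combine the lemmas as follows. Suppose that two finitely supported laws of tables have equal moments up to degree $10M$. Suppose also that the mean of the supremum in Lemma A.3 differs between them by $\kappa$. Scale $\beta_\tau$ by $a/(C_sq^{(s+1)/2})$ and use the tasks $P_\beta$. Lemmas A.2 and A.4 then give expected excess error at least
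$$c_s\,\kappa\,q^{-(s+1)/2}\sqrt{M/n}.\tag{A.4}$$

*The case $\delta=1/2$.* Take $s=q=B=1$. The best uniform approximation of $|\tau|$ on $[-1,1]$ by polynomials of degree $10M$ has error at least $c/M$ (Bernstein, 1914). By duality, there are two finitely supported laws with matching moments and $\kappa\ge c/M$. Then (A.4) is at least $c'(nM)^{-1/2}$, for every $k\ge1$.

*General $\delta$.* We use the large-error theorem of Sherstov (2022). For every $\alpha\in(0,1)$ there is a constant $\ell$ such that, for all large $m$, some DNF formula $F:\{0,1\}^m\to\{0,1\}$ of width $\ell$ has the following property. Every polynomial that approximates $F$ pointwise within $1/2-m^{-2}$ has degree at least $r$, where $r=\Omega(m^{1-\alpha})$.

By linear programming duality, there are laws $\mu_0,\mu_1$ on $\{0,1\}^m$ whose moments of degree below $r$ agree and which satisfy $\mu_b(F\ne b)\le2m^{-2}$.

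Fix an odd $s\ge2\ell$ and put $q:=4m$. We assign bits to the complete $q$-ary tree of depth $s$, starting from a given bit at the root. At a node with bit $b$, draw $x,x'\sim\mu_b$ independently. Give the children the values of the $4m$ literals of $x$ and $x'$. The bits at the leaves form a table $\tau:[q]^s\to\{0,1\}$.

*Matching moments.* We claim that the moments of $\tau$ of degree below $r^s$ do not depend on the root bit. We use induction on the height $t$, the case $t=0$ being trivial. A monomial of degree below $r^{t+1}$ has degree at least $r^t$ in fewer than $r$ of the subtrees of height $t$. By induction, its conditional mean given the children's bits depends on fewer than $r$ of those bits. It is thus a polynomial of degree below $r$ in $(x,x')$, and its mean does not depend on $b$.

*Recovering the root.* Call a leaf *certified* if its bit is $1$. Call an internal node certified if there are a term of $F$ in the literals of $x$ and a term of $F$ in the literals of $x'$ such that all the corresponding children are certified.

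At height $t$, let $p_t$ be the probability that a node with bit $0$ is certified. Let $p_t'$ be the probability that a node with bit $1$ is not. Then $p_0=p_0'=0$ and
$$p_{t+1}\le(2m^{-2}+mp_t)^2,\qquad p'_{t+1}\le2(2m^{-2}+\ell p'_t).$$
The first bound uses the independence of the two copies. For $m\ge9$ it gives $p_t\le m^{-3}$ for all $t$. Hence $p_s$ and $p_s'$ both tend to zero as $m\to\infty$.

*Certification as a constraint system.* Take a complete $2\ell$-ary tree of depth $s$, with one variable in $[q]$ for each non-root node. Let $k_0$ be the number of these variables. We impose two kinds of constraints:

- At each internal node, the $2\ell$ children must list a term for $x$ and a term for $x'$. Short terms are padded by repeating a literal.
- At each leaf, $\tau$ must equal $1$ at the $s$ values along the path from the root.

We pad the scope of each constraint of the first kind to size $s$ with variables that it ignores. Its table is fixed, so the whole list of tables has matching moments of degree below $r^s$. Both $k_0$ and the number $B$ of constraints depend only on $\ell$ and $s$.

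The system is satisfiable exactly when the root is certified. Its value is $1$ in that case and at most $1-1/B$ otherwise. Thus $\kappa\ge1/(2B)$ for all large $m$.

Take the least such $m$ with $r^s>10M$. Then $q=O(M^{1/(s(1-\alpha))})$. For $k\ge k_0$, the bound (A.4) is at least
$$c_{\alpha,s}\;n^{-1/2}\,M^{\frac12-\frac{s+1}{2s(1-\alpha)}}.$$
Choosing $\alpha$ small and then $s$ large makes the exponent of $M$ at least $-\delta$. This proves Theorem 4.6.

Since $M\le n$, Theorem 4.6 gives both lower bounds of Theorem 3.2, whatever the number of tasks. The upper bound of Theorem 3.2 follows from Theorem 4.5(ii) with $m=n$ and $T$ sufficiently large. ∎
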